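# PLS-Completeness of Concave Box-Constrained Local Minimization and of Critical-Stepsize Hard Thresholding on Nearly Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse least squares is NP-hard, so one usually settles for a fixed point of iterative hard thresholding (IHT). Damadi and Shen extended the convergence theory of IHT to the critical stepsize $1/L_s$, where $L_s$ is the restricted smoothness modulus. We show that this endpoint is a computational threshold.

Our main theorem is that finding any local minimizer of a concave quadratic over a box is PLS-complete. We deduce that finding an IHT fixed point at stepsize $1/L_s$ is PLS-complete for least squares with $(1-\delta)I\preceq A^\top A\preceq I$, for every fixed $\delta\in(0,1)$. On some of these designs, IHT started at zero takes exponentially many steps of length at least $1/2$.

At stepsize $(1-\eta)/L_s$ with $0<\eta\le1/2$, a least squares fixed point can instead be found in time polynomial in the input size, the restricted condition number and $1/\eta$. At stepsize $(1+\eta)/L_s$ with fixed rational $\eta>0$, deciding whether one exists is NP-complete. All lower bounds are worst-case statements about rational data written in binary.

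## 1 Introduction

Variable selection, compressed sensing and network pruning lead to the problem

$$\min f(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in C_s:=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|_0\le s\},\tag{1}$$

where $1\le s<n$. It is NP-hard already for the least squares loss $f(\mathbf x)=\frac12\|A\mathbf x-\mathbf b\|_2^2$ (Natarajan, 1995). A standard local method alternates a gradient step with the hard thresholding (HT) operator $H_s$.

> **Algorithm 1 (IHT).** Given $\mathbf x^0\in C_s$ and $\gamma>0$, choose $\mathbf x^{j+1}\in H_s(\mathbf x^j-\gamma\nabla f(\mathbf x^j))$ for $j=0,1,\dots$

Damadi & Shen (2022) call its fixed points *HT-stable*. The condition becomes more selective as $\gamma$ grows, so large stepsizes are desirable. They proved that IHT escapes the other stationary points, and accumulates only at HT-stable ones, for all $\gamma\le1/L_s$ including the endpoint. This raises three questions.

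- **(Q1)** If $f$ is well conditioned, does IHT reach an approximate fixed point in polynomially many iterations?
- **(Q2)** If it does not, can another algorithm find an HT-stable point efficiently?
- **(Q3)** Do the answers for $\gamma=1/L_s$ differ from those for $\gamma<1/L_s$?

At the endpoint, these questions lead to a basic problem of nonconvex optimization. Normalize $\|A\|_2^2=L_s=1$. The gradient step is then $\mathbf x\mapsto(I-A^\top A)\mathbf x+A^\top\mathbf b$. Its matrix is positive semidefinite and, up to scale, otherwise arbitrary. When coordinates are nearly tied, choosing a stable support encodes the search for a local minimizer of

$$\min\ -\tfrac12\mathbf x^\top W\mathbf x-\mathbf c^\top\mathbf x\quad\text{s.t.}\quad\mathbf x\in[-1,1]^d,\qquad W\succeq0.\tag{2}$$

To our knowledge, the complexity of this search was not known. We determine it.

### Summary of contributions

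- Finding a local minimizer of Problem (2) is PLS-complete, even for $W\succ0$ and $\mathbf c=0$ (Theorem 1). So is finding a fixed point of the sign iteration for $\ell_1$ principal component analysis (Corollary 1).
- Finding an HT-stable point at $\gamma=1/L_s$ is PLS-complete for least squares with condition number arbitrarily close to one (Theorem 2). Thus the answer to (Q2) is negative at the endpoint, unless every PLS problem is solvable in polynomial time.
- On such designs, IHT with $\gamma=1/L_s$ can take exponentially many long steps (Theorem 3). This answers (Q1) at the endpoint with no complexity assumption.
- Two simpler results answer (Q3). Well-conditioned least squares instances are tractable at an inverse-polynomial relative distance below the endpoint. At a fixed relative distance above it, existence is NP-complete (Propositions 1 and 2).

## 2 Related work

**Hard thresholding.** Blumensath & Davies (2008; 2009) proved convergence and recovery results for IHT. Beck & Eldar (2013) introduced its fixed points as an optimality condition, named $L$-stationarity. Cartis & Thompson (2015) based a recovery analysis on these points. Lu (2014) bounded the number of support changes for the $\ell_0$-penalized problem, with a bound that diverges at the critical stepsize.

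Jain et al. (2014) and Axiotis & Sviridenko (2021) obtain objective guarantees by enlarging the support. Lin et al. (2026) give a conditional lower bound on the enlargement needed. We keep $s$ fixed and ask only for a fixed point.

**Local minimization.** Johnson et al. (1988) introduced the class PLS. Schäffer & Yannakakis (1991) proved that optimizing a quadratic on $\{\pm1\}^d$ with respect to single flips is PLS-complete. Manthey et al. (2024) proved hardness for flip heuristics in Euclidean clustering.

Pardalos & Vavasis (1992) asked for the complexity of finding a local minimizer of a nonconvex quadratic over a polytope. Ahmadi & Zhang (2022) proved NP-hardness for general quadratics. Fearnley et al. (2024) proved that finding a KKT point of a general quadratic over a box is CLS-complete.

These results do not cover Problem (2). Subtracting a multiple of $\|\mathbf x\|_2^2$ makes a quadratic concave and preserves the order of its vertex values. However, it creates new local minimizers, and a large multiple makes every vertex one.

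**Table 1:** The closest results.

| Source | Problem | Solution concept | Result |
|---|---|---|---|
| Schäffer & Yannakakis (1991) | Quadratic on $\{\pm1\}^d$ | No improving flip | PLS-complete |
| Ahmadi & Zhang (2022) | General quadratic, polytope | Local minimizer | NP-hard |
| Fearnley et al. (2024) | General quadratic, box | KKT point | CLS-complete |
| Damadi & Shen (2022) | Problem (1), $\gamma\le1/L_s$ | HT-stable point | IHT accumulates only at such points |
| Theorem 1 | Concave quadratic, box | Local minimizer | PLS-complete |
| Theorem 2 | Nearly orthogonal least squares, $\gamma=1/L_s$ | HT-stable point | PLS-complete |

**Borrowed ideas.** We use the conflict graph of Feige et al. (1996) and quadratic penalties for independent sets in the spirit of Motzkin & Straus (1965). Unary encodings and geometrically weighted gates are standard. The recursion behind Theorem 3 is in the style of Goles & Olivos (1981) and Vattani (2011). Proposition 1 uses a contraction argument familiar from Jain et al. (2011), together with the refitting step of Foucart (2011). Proposition 2 reflects the hardness of Hopfield networks with negative self-weights (Godbeer et al., 1988).

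## 3 Definitions

**Definition 1 (RSS and RSC).** A differentiable $f$ is $L_s$-restricted strongly smooth (RSS) and $\beta_s$-restricted strongly convex (RSC), with $L_s,\beta_s>0$, if

$$\tfrac{\beta_s}2\|\mathbf y-\mathbf x\|_2^2\le f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle\le\tfrac{L_s}2\|\mathbf y-\mathbf x\|_2^2\qquad\forall\,\mathbf x,\mathbf y\in C_s.$$

We write $\kappa=L_s/\beta_s$. In our lower bounds, $L_s$ is always the least valid modulus.

**Definition 2 (HT-stable point).** The set $H_s(\mathbf z)$ consists of the Euclidean projections of $\mathbf z$ onto $C_s$. Each retains $s$ entries of largest magnitude. A point $\mathbf x$ is *HT-stable* for $\gamma$ if $\mathbf x\in H_s(\mathbf x-\gamma\nabla f(\mathbf x))$.

**Definition 3 (Stable sign vector).** For symmetric $W$, a vector $\boldsymbol\sigma\in\{\pm1\}^d$ is *stable* for $(W,\mathbf c)$ if $\sigma_i(W\boldsymbol\sigma+\mathbf c)_i\ge0$ for every $i$.

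**Definition 4 (PLS).** An instance of LocalOpt consists of Boolean circuits

$$S:\{0,1\}^N\to\{0,1\}^N,\qquad V:\{0,1\}^N\to\{0,\dots,2^N-1\}.$$

A solution is any $\xi$ with $V(S(\xi))\le V(\xi)$. A search problem is in PLS if it reduces to LocalOpt in polynomial time. It is PLS-complete if LocalOpt also reduces to it.

## 4 Results

All proofs are in the Appendix.

### 4.1 Concave quadratics over a box

**Theorem 1.** *Given rational $W\succeq0$ and $\mathbf c$, each of the following problems is PLS-complete:*

*a) finding a stable sign vector for $(W,\mathbf c)$;*

*b) finding a local minimizer of Problem (2).*

*Both remain PLS-complete when $W\succ0$ and $\mathbf c=0$.*

A vertex has no improving flip exactly when $\sigma_i(W\boldsymbol\sigma+\mathbf c)_i\ge W_{ii}$ for all $i$. Stability allows a slack of $W_{ii}$, and semidefiniteness ties this slack to the strength of the couplings. The next lemma makes the slack relatively small, at the price of letting most variables become fractional.

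**Lemma 1.** *Let $\Phi(\mathbf y)=\frac12\mathbf y^\top J\mathbf y+\mathbf h^\top\mathbf y$ be a rational quadratic on $\mathbb R^p$, with $J$ symmetric and zero on the diagonal. Let $F$ be an index set with $J_{ij}=0$ for all $i,j\in F$. Let $\rho_i\ge\sum_j|J_{ij}|$ be positive rationals, and let $K\ge1$ be an integer.*

*In time polynomial in $K$ and the input size, one can construct $(W,\mathbf c)$ with $W\succeq0$ such that every stable sign vector yields a point $\mathbf y\in[0,1]^p$ with $y_i\in\{0,1\}$ for $i\in F$ and, for all $i$,*

$$\partial_i\Phi(\mathbf y)>\rho_i/K\ \Rightarrow\ y_i=1,\qquad \partial_i\Phi(\mathbf y)<-\rho_i/K\ \Rightarrow\ y_i=0.\tag{3}$$

Since $K$ must be polynomial, a variable cannot detect an improvement that is exponentially small on its own scale. We overcome this by encoding a binary search on the value $V$. An improved solution is passed upward through a chain of registers of increasing weight. Each register verifies a certificate for the improvement before passing it on, so an invalid signal is never amplified.

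Kwak (2008) maximizes $\|X^\top\mathbf w\|_1$ over unit vectors $\mathbf w$ by an iteration that acts on signs as $\boldsymbol\sigma\mapsto\operatorname{sign}(X^\top X\boldsymbol\sigma)$.

**Corollary 1.** *Given a rational matrix $X$ with linearly independent columns, finding $\boldsymbol\sigma\in\{\pm1\}^d$ with $\boldsymbol\sigma=\operatorname{sign}(X^\top X\boldsymbol\sigma)$ is PLS-complete.*

### 4.2 The critical stepsize

For $\delta\in(0,1)$, let $\mathcal O_\delta$ be the class of rational least squares instances $(A,\mathbf b,s)$ with

$$(1-\delta)I\preceq A^\top A\preceq I\qquad\text{and}\qquad L_s=1.$$

These designs have restricted isometry constant at most $\delta$ at every order. Their critical stepsize is $\gamma=1$.

**Theorem 2.** *Fix $\delta\in(0,1)$. Finding an HT-stable point for $\gamma=1/L_s$ is PLS-complete on $\mathcal O_\delta$.*

*It remains PLS-hard if the input includes a rational tolerance $\epsilon\in(0,1)$, written in binary, and any $\mathbf x$ is accepted for which $\|\mathbf x-\mathbf y\|_\infty\le\epsilon$ for some $\gamma\in[1-\epsilon,1]$ and some $\mathbf y\in H_s(\mathbf x-\gamma\nabla f(\mathbf x))$.*

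Theorem 2 concerns all algorithms. For IHT itself there is an unconditional bound at constant accuracy.

**Theorem 3.** *Fix $\delta\in(0,1)$. For every $k\ge1$ there is an instance in $\mathcal O_\delta$, of size polynomial in $k$, with $n=10k+2$, $s=5k+1$ and $f(0)\le n$, on which IHT with $\mathbf x^0=0$ and $\gamma=1/L_s$ has a unique trajectory and*

$$\|\mathbf x^{j+1}-\mathbf x^j\|_2\ge\tfrac12\qquad\text{for all }0\le j<3^k.$$

**Remark 1.** These instances have large residuals and nearly tied coordinates, so they do not conflict with recovery theorems under restricted isometry. Numbers of widely different sizes are also needed in Theorem 1. For integer data of polynomial magnitude, repeated improving flips solve Problem (2) locally in polynomial time.

### 4.3 Stepsizes on either side

**Proposition 1.** *Let $f$ be $L_s$-RSS and $\beta_s$-RSC, and let $\gamma=(1-\eta)/L_s$ with $0<\eta\le\frac12$.*

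*a) For $\epsilon>0$, put $\Delta_0=f(\mathbf x^0)-\min_{C_s}f$ and $\Lambda=\log\big(2+2\gamma\Delta_0/(\eta\epsilon^2)\big)$. Every IHT sequence has $\|\mathbf x^{j+1}-\mathbf x^j\|_2\le\epsilon$ for some*

$$j\le(2+2s\kappa\Lambda/\eta)(2+2\kappa\Lambda).$$

*b) If $f$ is a rational least squares loss and $\gamma$ is rational, an exact HT-stable point can be found in time polynomial in the input size, $\kappa$ and $1/\eta$.*

On the instances of Theorem 3, the stepsize $1-\eta$ therefore gives a step of length at most $1/4$ within $O(\eta^{-1}n\log^2(n/\eta))$ iterations. By Theorem 2, the dependence on $1/\eta$ in part b) cannot be made polynomial in $\log(1/\eta)$ unless all of PLS is solvable in polynomial time.

**Proposition 2.** *Fix $\delta\in(0,1)$ and a rational $\eta>0$. Consider rational least squares instances with $(1-\delta)I\preceq A^\top A\preceq(1+\eta)I$ and $L_s=1+\eta$. Deciding whether an HT-stable point exists for $\gamma=(1+\eta)/L_s$ is NP-complete.*

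## 5 Example

We illustrate Theorem 3 for $k=1$. The twelve coordinates form six pairs, and every iterate after $\mathbf x^0$ retains one coordinate from each pair. Recording these choices as signs, the proof gives the following trajectory.

| Iterate | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $\sigma$ |
|---|---|---|---|---|---|---|
| 1 | + | − | − | − | − | − |
| 2 | + | + | − | − | − | + |
| 3 | + | + | + | − | − | + |
| 4 | + | + | + | + | − | − |
| 5 | + | + | + | + | + | − |
| 6 | + | + | + | + | + | + |

The last sign follows $p_1-p_3+p_5$ with a delay of one step, so it switches three times. For larger $k$, it is replaced by the entire system of order $k-1$. The signs $p_3$ and $p_5$ wait for that system to finish before they switch.

## 6 Conclusion

Concavity guarantees that a box-constrained quadratic has a local minimizer at a vertex. Finding one is nevertheless as hard as any problem in PLS. As a consequence, the endpoint $1/L_s$ is a worst-case complexity threshold for hard thresholding. The qualitative convergence theory holds there, but polynomial iteration bounds fail even for nearly orthogonal designs.

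## A Appendix

**Definition 5 (Tie-free pair).** A pair $(W,\mathbf c)$ is *tie-free* if $W$ is a symmetric integer matrix and $\mathbf c\in(\mathbb Z+\frac12)^d$. Then $|(W\mathbf v+\mathbf c)_i|\ge\frac12$ for every integer vector $\mathbf v$.

A rational pair can be made tie-free by clearing denominators and adding $\frac12$ to each entry of $\mathbf c$. By integrality, every stable sign vector of the new pair is stable for the original pair.

### A.1 Proof of Lemma 1

*Proof.* For $i\in F$, set $a_i=1/K$ and $K_i=1$. For $i\notin F$, set $a_i=K$ and $K_i=K^2$. Put $\lambda_i=a_i\rho_i$, so that $\lambda_i/K_i=\rho_i/K$ in both cases.

If $J_{ij}\ne0$, then $a_ia_j\ge1$, and hence $2|v_iv_j|\le a_iv_i^2+a_jv_j^2$. Therefore

$$\mathbf v^\top J\mathbf v\ge-\sum_i a_iv_i^2\sum_j|J_{ij}|\ge-\sum_i\lambda_iv_i^2 .$$

Thus $\Phi(\mathbf y)+\frac12\sum_i\lambda_iy_i^2$ is convex.

Introduce variables $\sigma_{ik}$ for $1\le k\le K_i$. Write $\zeta_{ik}=(1+\sigma_{ik})/2$ and $y_i=K_i^{-1}\sum_k\zeta_{ik}$, and define

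$$\Psi(\boldsymbol\sigma)=\Phi(\mathbf y)+\frac12\sum_i\lambda_iy_i^2-\sum_{i,k}\frac{\lambda_i(k-\frac12)}{K_i^2}\,\zeta_{ik}.$$

This is a convex quadratic in $\boldsymbol\sigma$. Define $(W,\mathbf c)$ by $\nabla\Psi(\boldsymbol\sigma)=W\boldsymbol\sigma+\mathbf c$. Then $W\succeq0$ and

$$2K_i\,\frac{\partial\Psi}{\partial\sigma_{ik}}=\partial_i\Phi(\mathbf y)+\frac{\rho_i}{K}\Big(K_iy_i-k+\frac12\Big).\tag{4}$$

Let $\boldsymbol\sigma$ be stable. The number of positive signs in block $i$ is $r=K_iy_i$.

- If $y_i<1$, some $k\le r+1$ has $\sigma_{ik}=-1$. For this $k$, expression (4) is nonpositive, so $\partial_i\Phi(\mathbf y)\le\rho_i/(2K)$.
- If $y_i>0$, some $k\ge r$ has $\sigma_{ik}=1$. For this $k$, expression (4) is nonnegative, so $\partial_i\Phi(\mathbf y)\ge-\rho_i/(2K)$.

This proves (3). For $i\in F$ we have $K_i=1$, so $y_i\in\{0,1\}$. □

### A.2 Proof of Theorem 1

*Proof.* **Membership.** Let $\psi(\mathbf x)=\frac12\mathbf x^\top W\mathbf x+\mathbf c^\top\mathbf x$. Flipping $\sigma_i$ changes $\psi$ by $2W_{ii}-2\sigma_i(W\boldsymbol\sigma+\mathbf c)_i$. Finding a vertex where no flip increases $\psi$ is in PLS, and such a vertex satisfies

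$$\sigma_i(W\boldsymbol\sigma+\mathbf c)_i\ge W_{ii}\ge0.\tag{5}$$

It is therefore stable.

It is also a local maximizer of $\psi$ on the box. If $W_{ii}=0$, row $i$ of $W$ vanishes, so $x_i$ enters only linearly and is already optimal. Moving any other coordinate into the box causes a strict first-order loss, which dominates the quadratic term near $\boldsymbol\sigma$. Hence both problems are in PLS.

For hardness, take an instance $(S,V)$ of LocalOpt. We identify $N$-bit words with integers, most significant bit first.

**Step 1: Certificates.** Build a NAND circuit that accepts $(\xi,w)\in\{0,1\}^N\times\{0,1\}^N$ exactly when $V(\xi)>w$. Form a graph $G$ whose vertices are divided into $m$ groups:

- Each input wire has a group of two vertices, one for each value.
- Each gate has a group consisting of the assignments to its wires that obey the gate. For the output gate, keep only assignments with output $1$.

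Two vertices are adjacent if they give different values to a common wire. Each group is a clique. The independent sets of size $m$ correspond exactly to the accepted inputs $(\xi,w)$. We call the indicator vector of such a set a *certificate for $w$*. The word $\xi$ can be read from it. There is no certificate for $2^N-1$.

**Step 2: Registers.** A register $a$ has a *flag* $t_a$, a *content* vector $\boldsymbol\alpha_a$ and an *output* vector $\boldsymbol\pi_a$. Both vectors are indexed by the vertices of $G$.

We use registers $P_1,\dots,P_N$ and $U_1,\dots,U_D$, with $D$ specified below. The subscript is the *level* of the register. Write $t_k=t_{P_k}$ and $\tau=(t_1,\dots,t_N)$. Each register has an $N$-bit *target*:

$$\begin{aligned}
w(P_k)&=(t_1,\dots,t_{k-1},0,1,\dots,1),&&k\le N,\\
w(U_k)&=(t_1,\dots,t_{k-1},1,1,\dots,1),&&k\le N,\\
w(U_k)&=\tau,&&k>N.
\end{aligned}$$

For the input vertex $v$ representing $w_j=0$, set $\operatorname{ban}_{a,v}=w(a)_j$. For the one representing $w_j=1$, set $\operatorname{ban}_{a,v}=1-w(a)_j$. For all other vertices, set $\operatorname{ban}_{a,v}=0$.

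These are affine functions of flags of smaller level. When the flags are Boolean, a certificate is for $w(a)$ exactly when all its vertices have $\operatorname{ban}_{a,v}=0$.

Next build a NAND circuit $\mathcal C$ of polynomial size, with inputs $(t_k,\boldsymbol\pi_{P_k})_{k\le N}$, that does the following.

1. It finds the largest $k$ with $t_k=1$ and reads $\xi$ from $\boldsymbol\pi_{P_k}$. If there is no such $k$, it sets $\xi=0$.
2. It outputs the certificate corresponding to $(S(\xi),\tau)$ if $V(S(\xi))>\tau$, and the zero vector otherwise.

We may assume that every output of $\mathcal C$ is a gate. Introduce variables $g_1,\dots,g_q$ for its gates in topological order, and put $D=N+1+q$.

Finally, each register $a$ has a *feed* $\boldsymbol\varphi_a$, which is a list of existing variables. A register of level $k<D$ has feed $\boldsymbol\pi_{U_{k+1}}$. The feed of $U_D$ consists of the output gates of $\mathcal C$.

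**Step 3: The objective.** For each register, define

$$\begin{aligned}
T_a&=t_a\Big(\sum_v\alpha_{a,v}-m+\tfrac12\Big)-8\sum_{\{u,v\}\in E(G)}\alpha_{a,u}\alpha_{a,v}-8\sum_v\operatorname{ban}_{a,v}\alpha_{a,v},\\
O_a&=\sum_v\pi_{a,v}(2t_a+2\alpha_{a,v}-3),\\
I_a&=\sum_v\alpha_{a,v}(2\varphi_{a,v}-1).
\end{aligned}$$

For gate $j$, with input variables $y'$ and $y''$, define $G_j=g_j(3-2y'-2y'')$.

Distribute these terms among polynomials $\Phi_1,\dots,\Phi_{D+3}$. For a register $a$ of level $k$, add $T_a$ to $\Phi_k$, add $O_a$ to $\Phi_{k+1}$, and add $I_a$ to $\Phi_{k+3}$. Add $G_j$ to $\Phi_{N+1+j}$.

Let $B$ be the sum of the absolute values of all coefficients of all the $\Phi_k$, rounded up to an integer. It is polynomially bounded. Set

$$\theta=\frac1{16B},\qquad \Phi=\sum_k\theta^k\Phi_k.$$

This quadratic contains no squares and no product of two flags.

For a variable $y_i$, let $\ell(i)$ be the least $k$ such that $y_i$ occurs in $\Phi_k$. By construction, $y_i$ occurs in just one of the terms added to $\Phi_{\ell(i)}$:

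| Variable | $\ell(i)$ | Term |
|---|---|---|
| $t_a$ or $\alpha_{a,v}$, with $a$ of level $k$ | $k$ | $T_a$ |
| $\pi_{a,v}$, with $a$ of level $k$ | $k+1$ | $O_a$ |
| $g_j$ | $N+1+j$ | $G_j$ |

In particular, $\boldsymbol\pi_{U_k}$ is used as a feed only in $\Phi_{k+2}$. The circuit reads $\boldsymbol\pi_{P_k}$ only in polynomials of index at least $N+2\ge k+2$.

Apply Lemma 1 with $F$ the set of flags, $\rho_i=B\theta^{\ell(i)}$ and $K=(16B)^4$. This produces $(W,\mathbf c)$, with $W\succeq0$, in polynomial time. Take any stable sign vector and let $\mathbf y$ be the resulting point. All its flags are Boolean.

For $\ell(i)\le k\le\ell(i)+3$, put

$$\Gamma_i^k=\sum_{j\le k}\theta^{j-k}\partial_i\Phi_j(\mathbf y).$$

We have $|\theta^{-k}\partial_i\Phi(\mathbf y)-\Gamma_i^k|\le B\theta=\frac1{16}$. Also, $\theta^{-k}\rho_i/K=B\theta^{\ell(i)+4-k}\le\frac1{16}$. Thus (3) gives

$$\Gamma_i^k>\tfrac18\ \Rightarrow\ y_i=1,\qquad\Gamma_i^k<-\tfrac18\ \Rightarrow\ y_i=0.\tag{6}$$

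Unless stated otherwise, we use (6) with $k=\ell(i)$. Then $\Gamma_i^k$ is the derivative of the single term in the table.

**Step 4: Properties of a register.**

*Claim 1. If $t_a=0$, then $\boldsymbol\pi_a=0$.*

Indeed, $\partial O_a/\partial\pi_{a,v}=2\alpha_{a,v}-3\le-1$.

*Claim 2. If $t_a=1$, then $\boldsymbol\pi_a=\boldsymbol\alpha_a$, and this vector is a certificate for $w(a)$.*

We omit the subscript $a$. Applying (6) to the flag gives $\sum_v\alpha_v\ge m-\frac58$. For any $v$ with $\alpha_v>0$, it gives

$$1-8\sum_{u\sim v}\alpha_u-8\operatorname{ban}_v\ge-\tfrac18 .$$

Consequently,

$$\alpha_v>0\quad\Rightarrow\quad\operatorname{ban}_v=0\ \text{ and }\ \sum_{u\sim v}\alpha_u\le\tfrac9{64}.\tag{7}$$

Since groups are cliques, a group with at least two positive entries has total mass at most $\frac9{32}$. Hence every group has mass at most $1$. The bound on the total mass now forces every group to have mass at least $\frac38>\frac9{32}$.

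So each group has exactly one positive entry, and that entry is at least $\frac38$. By (7), these $m$ vertices are pairwise nonadjacent and none is banned. At each of them $\partial T/\partial\alpha_v=1$, so $\alpha_v=1$. Thus $\boldsymbol\alpha$ is a certificate for $w(a)$. Finally, $\partial O/\partial\pi_v=2\alpha_v-1=\pm1$, so $\boldsymbol\pi=\boldsymbol\alpha$.

*Claim 3. If $\boldsymbol\varphi_a$ is a certificate for $w(a)$, then $t_a=1$.*

Suppose $t_a=0$. Then $\boldsymbol\pi_a=0$ by Claim 1, so $O_a$ contributes nothing to the derivative in $\alpha_{a,v}$. This variable otherwise occurs only in $T_a$ and $I_a$. If $a$ has level $k$, its quantity $\Gamma^{k+3}$ is therefore

$$-8\theta^{-3}\Big(\sum_{u\sim v}\alpha_{a,u}+\operatorname{ban}_{a,v}\Big)+2\varphi_{a,v}-1.$$

If $\varphi_{a,v}=0$, this is at most $-1$, so $\alpha_{a,v}=0$. If $\varphi_{a,v}=1$, then $v$ is not banned, and all its neighbors have content zero by the preceding case. The expression then equals $1$, so $\alpha_{a,v}=1$.

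Hence $\boldsymbol\alpha_a=\boldsymbol\varphi_a$ and $\partial T_a/\partial t_a=\frac12$. By (6), $t_a=1$, a contradiction.

**Step 5: Extracting a solution.** By Claims 1 and 2, all inputs of $\mathcal C$ are Boolean. For Boolean $y',y''$, the derivative $3-2y'-2y''$ equals $-1$ if both are $1$, and is at least $1$ otherwise. By (6) and induction, the gate variables evaluate $\mathcal C$ correctly.

Let $\xi$ be the word selected by $\mathcal C$. Then

$$V(\xi)\ge\tau.\tag{8}$$

This is trivial if $\tau=0$. Otherwise, the largest $k$ with $t_k=1$ has $w(P_k)=\tau-1$, and Claim 2 gives $V(\xi)>\tau-1$.

Suppose that $V(S(\xi))>V(\xi)$. By (8), the feed of $U_D$ is a certificate for $\tau$. Alternating Claims 3 and 2 shows that $U_D,U_{D-1},\dots,U_{N+1}$ all have flag $1$.

Now suppose $U_{k+1}$ has flag $1$ for some $1\le k\le N$. Its output is a certificate for $(t_1,\dots,t_k,1,\dots,1)$, and it feeds both $P_k$ and $U_k$. If $t_k=0$, this word is $w(P_k)$, and Claim 3 gives the contradiction $t_k=1$. So $t_k=1$, the word is $w(U_k)$, and $U_k$ has flag $1$.

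By induction, $U_1$ has flag $1$. Claim 2 then gives a certificate for $2^N-1$, which is impossible. Therefore $V(S(\xi))\le V(\xi)$. This proves hardness in part a).

**Step 6: Definite homogeneous instances.** Make $(W,\mathbf c)$ tie-free and put $W_1=W+\frac14I\succ0$. A stable vector for $(W_1,\mathbf c)$ has $\sigma_i(W\boldsymbol\sigma+\mathbf c)_i\ge-\frac14$. Since the pair is tie-free, this vector is stable for $(W,\mathbf c)$.

The matrix

$$W_2=\begin{pmatrix}1+\mathbf c^\top W_1^{-1}\mathbf c&\mathbf c^\top\\ \mathbf c&W_1\end{pmatrix}$$

is positive definite by the Schur complement criterion. If $(\sigma_0,\boldsymbol\sigma)$ is stable for $(W_2,0)$, then $\sigma_0\boldsymbol\sigma$ is stable for $(W_1,\mathbf c)$.

By strict concavity, every local minimizer of Problem (2) with data $(W_2,0)$ is a vertex. The first-order conditions say that this vertex is stable. This proves part b) and the final assertion. □

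### A.3 Proof of Corollary 1

*Proof.* Membership follows from (5), since $X^\top X$ has positive diagonal.

For hardness, compute a rational $LDL^\top$ factorization of $W_2$. A positive rational $a/b$ equals $ab/b^2$, and the binary expansion of $ab$ expresses it as a sum of $O(1+\log ab)$ integer squares. Applying this to the diagonal factor gives $W_2=X^\top X$ with rational $X$, in polynomial time. The columns of $X$ are independent, and every fixed point of the sign iteration is stable for $(W_2,0)$. □

### A.4 Proof of Theorem 2

We first embed an arbitrary tie-free pair $(W,\mathbf c)$ of dimension $d$ in a least squares instance. Put $n=2d$, $s=d$, $E=[\,I\ \ {-I}\,]$ and $M=E^\top WE$. Let $R\ge1$ be an integer bounding $\|\mathbf c\|_\infty$ and every absolute row sum of $M$. For rational $0<\varepsilon\le1/(50R^2)$, define

$$A=I-\tfrac\varepsilon2M,\qquad\mathbf b=A^{-1}(\mathbf 1+\varepsilon E^\top\mathbf c).\tag{9}$$

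Since $\|M\|_2\le R$,

$$(1-\varepsilon R)I\preceq A^\top A\preceq(1+2\varepsilon R)I.\tag{10}$$

If $W\succeq0$, then also $A^\top A\preceq I$. Moreover, $A$ fixes $\mathbf e_1+\mathbf e_{d+1}$, which is a difference of two $1$-sparse vectors. Thus $L_s=1$ in this case, and the instance lies in $\mathcal O_\delta$ once $\varepsilon R\le\delta$.

For a sign vector, let $\chi(\boldsymbol\sigma)=\frac12(\mathbf 1+E^\top\boldsymbol\sigma)\in\{0,1\}^n$, so that $E\chi(\boldsymbol\sigma)=\boldsymbol\sigma$. We write $\circ$ for the entrywise product.

**Lemma 2.** *For the instance (9), let $\gamma\in[1-\varepsilon^2,1]$, $\mathbf x\in\mathbb R^n$ and $\mathbf z=\mathbf x-\gamma\nabla f(\mathbf x)$.*

*a) If $\|\mathbf x\|_\infty\le\|\mathbf z\|_\infty+\varepsilon^2$, then $\|\mathbf x\|_\infty\le2$.*

*b) If $\|\mathbf x\|_\infty\le2$, then $\|\mathbf z-\mathbf 1\|_\infty\le4\varepsilon R$.*

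*c) If $\|\mathbf x-\mathbf v\|_\infty\le5\varepsilon R$ for some $\mathbf v\in\{0,1\}^n$, then $H_s(\mathbf z)=\{\chi(\boldsymbol\sigma')\circ\mathbf z\}$, where $\boldsymbol\sigma'=\operatorname{sign}(WE\mathbf v+\mathbf c)$.*

*Proof.* We have $\mathbf z=\gamma\mathbf z'+(1-\gamma)\mathbf x$, where

$$\mathbf z'=\mathbf x-\nabla f(\mathbf x)=\mathbf 1+\varepsilon(M\mathbf x+E^\top\mathbf c)-\tfrac{\varepsilon^2}4M^2\mathbf x.$$

Since $\varepsilon R\le1/50$, it follows that $\|\mathbf z\|_\infty\le1.02+0.03\|\mathbf x\|_\infty$. This proves a).

If $\|\mathbf x\|_\infty\le2$, then $\|\mathbf z'\|_\infty\le2$ and $\|\mathbf z-\mathbf z'\|_\infty\le4\varepsilon^2$. Hence

$$\|\mathbf z-\mathbf 1-\varepsilon(M\mathbf x+E^\top\mathbf c)\|_\infty\le5\varepsilon^2R^2.\tag{11}$$

In particular, $\|\mathbf z-\mathbf 1\|_\infty\le3\varepsilon R+5\varepsilon^2R^2\le4\varepsilon R$, which is b).

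Under the hypothesis of c), we have $\|\mathbf x\|_\infty\le2$. Put $\mathbf h=WE\mathbf v+\mathbf c$. Replacing $\mathbf x$ by $\mathbf v$ in (11) gives

$$\|\mathbf z-\mathbf 1-\varepsilon(\mathbf h,-\mathbf h)\|_\infty\le10\varepsilon^2R^2<\varepsilon/2 .$$

All entries of $\mathbf z$ are positive by b), and $|h_i|\ge\frac12$. So exactly $d$ entries of $\mathbf z$ exceed $1$, namely those selected by $\chi(\operatorname{sign}\mathbf h)$. □

*Proof of Theorem 2.* Take a tie-free pair with $W\succeq0$, and form (9) with $\varepsilon R\le\delta$ and $\varepsilon$ of polynomial bit length. Set $\epsilon=\varepsilon^2$.

Suppose $\|\mathbf x-\mathbf y\|_\infty\le\epsilon$, where $\mathbf y\in H_s(\mathbf z)$ and $\mathbf z=\mathbf x-\gamma\nabla f(\mathbf x)$ with $\gamma\in[1-\epsilon,1]$. Parts a) and b) of Lemma 2 apply. They show that the indicator $\mathbf v$ of the support of $\mathbf y$ satisfies $\|\mathbf x-\mathbf v\|_\infty\le5\varepsilon R$.

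Part c) now gives $\mathbf v=\chi(\boldsymbol\sigma')$ with

$$\boldsymbol\sigma'=\operatorname{sign}(WE\mathbf v+\mathbf c)=\operatorname{sign}(W\boldsymbol\sigma'+\mathbf c).$$

Thus rounding $\mathbf x$ yields a stable sign vector. Both hardness assertions follow from Theorem 1.

For membership, take the $s$-element index sets $\mathcal I$ as states. The cost of $\mathcal I$ is $f(\mathbf x)$, where $\mathbf x$ minimizes $f$ over vectors supported in $\mathcal I$. Costs are rationals of polynomial bit length, so scaling and rounding turns them into integers while preserving strict inequalities.

If $\mathbf x$ is not HT-stable, let $\mathbf z=\mathbf x-\nabla f(\mathbf x)$ and $\mathbf y\in H_s(\mathbf z)$. The RSS inequality gives

$$f(\mathbf y)-f(\mathbf x)\le\tfrac12\big(\|\mathbf y-\mathbf z\|_2^2-\|\mathbf x-\mathbf z\|_2^2\big)<0.$$

So the index set retained in $\mathbf y$ is an improving neighbor, and it is computable in polynomial time. □

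### A.5 Proof of Theorem 3

*Proof.* Call $(W,u)$, with $W$ symmetric and $u\ge1$, a *switch* with margin $\mu\in(0,1]$ and duration $T\ge1$ if the following hold.

1. $W\succeq\frac u4\mathbf e_1\mathbf e_1^\top$.
2. Along the sequence $\boldsymbol\sigma^0=-\mathbf 1$, $\boldsymbol\sigma^{j+1}=\operatorname{sign}(W\boldsymbol\sigma^j+u\mathbf e_1)$, every entry of every $W\boldsymbol\sigma^j+u\mathbf e_1$ has magnitude at least $\mu$.
3. We have $\boldsymbol\sigma^1=(1,-1,\dots,-1)$ and $\sigma_1^j=1$ for all $j\ge1$. Moreover, $\boldsymbol\sigma^j=\mathbf 1$ exactly when $j\ge T$.

In dimension one, $W=1$ and $u=2$ give a switch with $\mu=T=1$. From a switch of dimension $d$ and duration $T$, we construct one of dimension $d+5$ and duration $3T+3$.

**Construction.** Put $\nu=\mu/(8d)$ and $w_i=100^{6-i}u$ for $1\le i\le5$. Set

$$a_3=w_3-w_4-u+\nu(d-1),\qquad a_5=w_5-u+\nu(d-1).$$

The new state is $(p_1,\dots,p_5,\boldsymbol\sigma)$. With $\Sigma=\sum_i\sigma_i$, its update takes the signs of

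$$\begin{aligned}
h_1&=w_1+\tfrac{w_1}2p_1+w_2p_2+u\sigma_1,\\
h_2&=w_2p_1+\tfrac{w_2}2p_2+w_3p_3,\\
h_3&=w_3p_2+a_3p_3+w_4p_4-u\sigma_1+\nu\Sigma,\\
h_4&=w_4p_3+\tfrac{w_4}2p_4+w_5p_5,\\
h_5&=w_5p_4+a_5p_5+u\sigma_1-\nu\Sigma,\\
\mathbf h_{\rm old}&=W\boldsymbol\sigma+u(p_1-p_3+p_5)\mathbf e_1+\nu(p_3-p_5)\mathbf 1+2\nu\boldsymbol\sigma .
\end{aligned}$$

The linear part is a symmetric matrix $W'$. The constant part is $u'\mathbf e_1$ with $u'=w_1$.

**Semidefiniteness.** For real $(\mathbf p,\boldsymbol\sigma)$, condition 1 and completion of squares give

$$\begin{aligned}
\boldsymbol\sigma^\top W\boldsymbol\sigma+2u\sigma_1(p_1-p_3+p_5)&\ge-12u(p_1^2+p_3^2+p_5^2),\\
2\nu\|\boldsymbol\sigma\|_2^2+2\nu\Sigma(p_3-p_5)&\ge-\nu d(p_3^2+p_5^2),\\
2w_{i+1}p_ip_{i+1}&\ge-\tfrac{w_i}{10}p_i^2-\tfrac{w_{i+1}}{10}p_{i+1}^2 .
\end{aligned}$$

The diagonal entry for $p_i$ is at least $w_i/2$. The quadratic form of $W'$ is therefore at least

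$$\sum_{i=1}^5(0.3w_i-13u)p_i^2\ge\tfrac{w_1}4p_1^2.$$

This is condition 1 for $(W',u')$.

**Dynamics.** Comparing weights gives the following rules, each with $|h_i|\ge1$:

- $p_1$ always updates to $+1$.
- $p_2$ copies $p_1$, and $p_4$ copies $p_3$.
- $p_3$ keeps its value when $p_2=p_3$, and $p_5$ keeps its value when $p_4=p_5$.

Two other situations will occur:

- If $(p_2,p_3,p_4,\sigma_1)=(+,-,-,+)$, then $h_3=\nu(\Sigma-d+1)$. This equals $\nu$ if $\boldsymbol\sigma=\mathbf 1$, and is at most $-\nu$ otherwise.
- If $(p_4,p_5,\sigma_1)=(+,-,-)$, then $h_5=\nu(-\Sigma-d+1)$. This equals $\nu$ if $\boldsymbol\sigma=-\mathbf 1$, and is at most $-\nu$ otherwise.

The last two terms of $\mathbf h_{\rm old}$ contribute at most $4\nu\le\mu/2$ to each entry. So the old block follows its original trajectory when the drive $p_1-p_3+p_5$ is $+1$. It follows the negative of that trajectory when the drive is $-1$.

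Start with all signs negative. The drive is $-1$, so the old block stays at $-\mathbf 1$ during the first update. The subsequent events are as follows.

| Time | Event |
|---|---|
| $1$ | $p_1=+1$, and the drive is $+1$ |
| $2$ | $p_2=+1$ and $\sigma_1=+1$ |
| $T+1$ | The old block reaches $\mathbf 1$ |
| $T+2$ | $p_3=+1$, and the drive is $-1$ |
| $T+3$ | $p_4=+1$ and $\sigma_1=-1$ |
| $2T+2$ | The old block reaches $-\mathbf 1$ |
| $2T+3$ | $p_5=+1$, and the drive is $+1$ |
| $3T+3$ | All signs are positive for the first time, and remain so |

Hence $(W',u')$ is a switch with margin $\nu$ and duration $3T+3$.

**Transfer to IHT.** After $k$ rounds we have a switch with $d=5k+1$ and $T\ge3^k$, whose entries have bit length polynomial in $k$. Clear denominators in $(W,u)$ and set $\mathbf c=u\mathbf e_1-\frac12\mathbf 1$. This pair is tie-free. Its sign trajectory is unchanged, since we subtracted $\frac12$ from nonzero integers. Also, $\operatorname{sign}\mathbf c=\boldsymbol\sigma^1$.

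Form (9) with $\varepsilon R\le\delta$. Then $f(0)\le\frac n2(1.02/0.99)^2\le n$. Apply parts b) and c) of Lemma 2 inductively, starting with $\mathbf x^0=\mathbf v=0$. Every IHT update is unique, and

$$\|\mathbf x^j-\chi(\boldsymbol\sigma^j)\|_\infty\le4\varepsilon R\qquad(j\ge1).$$

For $j<T$ we have $\boldsymbol\sigma^{j+1}\ne\boldsymbol\sigma^j$, since otherwise the sequence would never reach $\mathbf 1$. So each of the first $T$ steps of IHT, including the step from zero, has length at least $1-8\varepsilon R\ge\frac12$. □

### A.6 Proof of Proposition 1

*Proof.* Let $\mathbf x$ be supported in an $s$-element set $\mathcal I$. Put $\mathbf z=\mathbf x-\gamma\nabla f(\mathbf x)$ and take $\mathbf y\in H_s(\mathbf z)$. The RSS inequality reads

$$f(\mathbf y)-f(\mathbf x)\le\frac{\|\mathbf y-\mathbf z\|_2^2-\|\mathbf x-\mathbf z\|_2^2}{2\gamma}-\frac\eta{2\gamma}\|\mathbf y-\mathbf x\|_2^2 .$$

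Since $\|\mathbf y-\mathbf z\|_2\le\|\mathbf z_{\mathcal I^c}\|_2$, we obtain the following form of the descent property of Damadi & Shen (2022):

$$f(\mathbf x)-f(\mathbf y)\ge\frac\gamma2\|\nabla_{\mathcal I}f(\mathbf x)\|_2^2+\frac\eta{2\gamma}\|\mathbf y-\mathbf x\|_2^2.\tag{12}$$

Let $f^*=\min_{C_s}f$, and let $f_{\mathcal I}$ be the minimum over vectors supported in $\mathcal I$. Both are attained, by RSC. With $g=\|\nabla_{\mathcal I^c}f(\mathbf x)\|_\infty$, RSC also gives

$$f(\mathbf x)-f^*\le\frac{\|\nabla_{\mathcal I}f(\mathbf x)\|_2^2+sg^2}{2\beta_s},\qquad f(\mathbf x)-f_{\mathcal I}\le\frac{\|\nabla_{\mathcal I}f(\mathbf x)\|_2^2}{2\beta_s}.\tag{13}$$

Note that $\gamma\beta_s\ge1/(2\kappa)$. There are two kinds of step.

- If the retained index set differs from $\mathcal I$, an outside index attaining $g$ is retained. Thus $\|\mathbf y-\mathbf x\|_2\ge\gamma g$. By (12) and (13), $f-f^*$ is multiplied by at most $1-\eta/(2s\kappa)$.
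- If the retained set is $\mathcal I$, then $f-f_{\mathcal I}$ is multiplied by at most $1-1/(2\kappa)$.

For a), consider an initial run of steps that all have length greater than $\epsilon$. By (12), each decreases $f$ by more than $\eta\epsilon^2/(2\gamma)$. Both gaps above are always at most $\Delta_0$. So the run contains at most $1+2s\kappa\Lambda/\eta$ steps of the first kind, and at most $1+2\kappa\Lambda$ consecutive steps of the second kind. This gives the stated bound.

For b), start from the least squares solution on any $s$-element set, and refit on the retained set after every step. If the current point is not HT-stable, the next step is of the first kind, because $\nabla_{\mathcal I}f=0$. Refitting can only reduce $f$.

All objective values at refitted points, as well as $f^*$, are rationals of polynomial bit length. A positive gap therefore lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Within $(s\kappa/\eta)\cdot\mathrm{poly}$ rounds, the method stops or the gap is zero. In the latter case, (12) forces $\mathbf y=\mathbf x$. □

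### A.7 Proof of Proposition 2

*Proof.* An HT-stable point is the least squares solution on its support, so the problem is in NP.

We reduce from Partition. Given positive integers $a_1,\dots,a_p$ with sum $Z$, take signs $\sigma_1,\dots,\sigma_p,\sigma_+,\sigma_-$ and put $\ell=\sum_{i\le p}a_i\sigma_i$. Define a tie-free pair by specifying the entries of $W\boldsymbol\sigma+\mathbf c$:

$$h_i=3Z\sigma_i+a_i(\sigma_+-\sigma_-)+\tfrac12,\qquad h_\pm=\pm\ell-Z\sigma_\pm-Z-\tfrac12 .$$

The first $p$ signs always satisfy their stability conditions. Since $|\ell|\le Z$, the last two satisfy theirs exactly when $\sigma_+=\sigma_-=-1$ and $\ell=0$. So a stable sign vector exists exactly when the Partition instance is solvable.

Form (9) with $\varepsilon R\le\min(\delta,\eta/2)$, and take $\gamma=1$. The rounding argument in A.4 does not use semidefiniteness, so every HT-stable point yields a stable sign vector.

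Conversely, let $\boldsymbol\sigma$ be stable, and let $\mathbf x$ minimize $f$ over vectors supported in the support of $\chi(\boldsymbol\sigma)$. Then $\mathbf x=\chi(\boldsymbol\sigma)\circ\mathbf z$ for $\mathbf z=\mathbf x-\nabla f(\mathbf x)$. Parts a) and b) of Lemma 2 give $\|\mathbf x-\chi(\boldsymbol\sigma)\|_\infty\le4\varepsilon R$. Part c) then gives $H_s(\mathbf z)=\{\mathbf x\}$.

Finally, append a rational column of squared norm $1+\eta$, supported on new rows with zero responses, and leave $s$ unchanged. By (10), the enlarged design satisfies the required spectral bounds, and $L_s=1+\eta$. The gradient step sends the new coordinate $x_0$ to $-\eta x_0$, so $x_0=0$ at every HT-stable point. Hence the new column does not affect whether such a point exists. □
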